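\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{alg}{Algorithm}
\newtheorem{as}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\Ez}{\mathcal{E}_{\mathbf z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Generalization of Multiple Passes SGM: A Short Proof without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bounds of Lin, Camoriano and Rosasco for the stochastic gradient method with multiple passes. The variance of an iterate bounds its sample error, and the sample error bounds the growth of the variance. Combining the two facts replaces the whole stability analysis. The argument covers both the averaged and the last iterate, and shows that the bounds stated for smooth losses need neither smoothness nor a restriction on the size of the steps.
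\end{abstract}

\section{Introduction}

When the stochastic gradient method (SGM) passes over a sample several times, the current iterate depends on the example it is about to use. A bound on its expected risk must therefore control the difference between expected and empirical risks, called the sample error.

Lin, Camoriano and Rosasco \cite{LCR} did this for linearly parameterized functions and convex Lipschitz losses, showing that the step-size and the number of passes act as regularization parameters. Their main result, \cite[Theorem 2]{LCR}, concerns smooth losses and takes its sample error estimate from the stability theory of Hardt, Recht and Singer \cite{HRS}. For non-smooth losses they use a second argument, based on Rademacher complexity, and obtain a slower rate. Lei, Hu and Tang \cite{LHT} later removed the need for smoothness, by martingale and concentration estimates. Amir, Livni and Srebro \cite{ALS} did so for batch gradient descent, by tracking gradient descent on the expected risk.

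In this paper, we show that stability, concentration inequalities and auxiliary trajectories can all be avoided. We use the classical inequality describing how one step changes the distance to a comparison point. Comparing with a fixed vector handles the averaged iterate, and comparing with an earlier iterate handles the last one; these two choices are well known. Our observation is that a third choice, \emph{the mean of the current iterate}, handles the sample error. We recover all three theorems of \cite{LCR}, the main one under fewer assumptions. The proofs quote nothing beyond elementary convexity and the inequalities of Jensen and Cauchy--Schwarz.

Section \ref{sec:setting} recalls the problem and the algorithm. Section \ref{sec:results} states the results and compares the argument with earlier ones. Complete proofs are in the appendices.

{\bf Notation}. We write $[m]=\{1,\dots,m\}$. The symbol $\lesssim$ hides a factor that, unless stated otherwise, depends only on the constants $a_0,\kappa,c_\beta$ introduced below.

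\section{Learning with SGM}\label{sec:setting}

The setting is that of \cite{LCR}.

\paragraph{Learning Setting.}
Let $\rho$ be a probability measure on $X\times Y$, with $Y\subseteq\mR$, and let ${\bf z}=\{z_i=(x_i,y_i)\}_{i=1}^m$ be an i.i.d.\ sample from $\rho$. Fix a measurable loss $V:\mR\times\mR\to\mR_+$ and a measurable feature map $\Phi$ from $X$ to a real separable Hilbert space $\mcF$. For $w\in\mcF$ and $z=(x,y)$, put
\[
\ell(w,z)=V(y,\la w,\Phi(x)\ra),\qquad
\mcE(w)=\int \ell(w,z)\,d\rho(z),\qquad
\Ez(w)=\frac1m\sum_{i=1}^m\ell(w,z_i).
\]
The excess risk of $w$ is $\mcE(w)-\mcE^*$, where $\mcE^*=\inf_{w\in\mcF}\mcE(w)$. The infimum need not be attained.

\paragraph{Stochastic Gradient Method.}
The function $V(y,\cdot)$ will be convex, and $V'_-(y,\cdot)$ denotes its left derivative.

\begin{alg}
Fix step-sizes $\eta_1\ge\eta_2\ge\dots>0$. Draw $j_1,j_2,\dots$ uniformly from $[m]$, independently of each other and of $\bf z$, and set
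\[
w_1=0,\qquad w_{k+1}=w_k-\eta_k g_k,\qquad
g_k=V'_-\big(y_{j_k},\la w_k,\Phi(x_{j_k})\ra\big)\,\Phi(x_{j_k}).
\]
\end{alg}

The expectation $\mE$ is over all the randomness. Throughout,
\[
A_t=\sum_{k=1}^t\eta_k,\qquad Q_t=\sum_{k=1}^t\eta_k^2,\qquad
\overline w_t=\frac1{A_t}\sum_{k=1}^t\eta_kw_k .
\]

\section{Implicit Regularization for SGM}\label{sec:results}

We state consistency first and finite sample bounds afterwards. The theorems carry the same numbers as their counterparts in \cite{LCR}.

\subsection{Convergence}

\begin{as}\label{as:basic}
For every $y\in Y$ the function $V(y,\cdot)$ is convex, and $|V'_-(y,a)|\le a_0$ for all $a\in\mR$. The numbers $\kappa=\sup_{x\in X}\|\Phi(x)\|$ and $|V|_0=\sup_{y\in Y}V(y,0)$ are finite. We write $G=a_0\kappa$.
\end{as}

\begin{thm}\label{thm:consistency}
Let Assumption \ref{as:basic} hold. If the step-sizes and the stopping time $t=t^*(m)$ are such that $A_t/m\to0$ and $(1+Q_t)/A_t\to0$ as $m\to\infty$, then $\mE\,\mcE(\overline w_{t})\to\mcE^*$.
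\end{thm}

\subsection{Finite Sample Bounds for Smooth and Non-smooth Loss Functions}

Rates depend on the approximation error
\[
\mcD(\lambda)=\inf_{w\in\mcF}\Big\{\mcE(w)+\frac\lambda2\|w\|^2\Big\}-\mcE^*.
\]

\begin{as}\label{as:approx}
There are $\beta\in(0,1]$ and $c_\beta>0$ with $\mcD(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.
\end{as}

\begin{thm}\label{thm:main}
Under Assumption \ref{as:basic}, for all $m,t\in\mN$,
\begin{align}
\mE\,\mcE(\overline w_t)-\mcE^*&\le 8G^2\frac{A_t}{m}+G^2\frac{Q_t}{A_t}+\mcD\Big(\frac1{A_t}\Big),\label{eq:avg}\\
\mE\,\mcE(w_t)-\mcE^*&\le 8G^2\frac{A_t}{m}+G^2\frac{Q_t}{A_t}+\mcD\Big(\frac1{A_t}\Big)+G^2\sum_{k=1}^{t-1}\frac{\eta_k^2}{A_t-A_k}.\label{eq:last}
\end{align}
In particular, if Assumption \ref{as:approx} also holds, then
\begin{align}
\mE\,\mcE(\overline w_t)-\mcE^*&\lesssim \frac{A_t}{m}+\frac{Q_t}{A_t}+A_t^{-\beta},\label{eq:avgLCR}\\
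\mE\,\mcE(w_t)-\mcE^*&\lesssim \frac{A_t}{m}\sum_{k=1}^{t-1}\frac{\eta_k}{\eta_t(t-k)}
+\sum_{k=1}^{t-1}\frac{\eta_k^2}{\eta_t(t-k)}+\eta_t+\frac{A_t^{1-\beta}}{t\eta_t}.\label{eq:lastLCR}
\end{align}
\end{thm}

The bounds \eqref{eq:avgLCR} and \eqref{eq:lastLCR} are exactly the conclusions of \cite[Theorem 2]{LCR}. There it is also assumed that $V(y,\cdot)$ has an $L$-Lipschitz derivative and that $\eta_k\le 2/(\kappa^2L)$. Neither condition is needed here.

Consequently, the four regularization strategies that \cite{LCR} gives for smooth losses also work for the hinge loss. The first two tune the number of passes, and the last two tune the step-size.

\begin{corollary}\label{cor:rates}
Let Assumptions \ref{as:basic} and \ref{as:approx} hold, let $c>0$ and $m\ge2$, and make one of the following choices:
\[
\begin{array}{llcll}
\text{(a) }\ \eta_k=c/\sqrt m, & t=\big\lceil m^{\frac{\beta+3}{2(\beta+1)}}\big\rceil; &\qquad&
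\text{(b) }\ \eta_k=c/\sqrt k, & t=\big\lceil m^{\frac{2}{\beta+1}}\big\rceil;\\[2mm]
\text{(c) }\ \eta_k=c\,m^{-\frac{\beta}{\beta+1}}, & t=m; &&
\text{(d) }\ \eta_k=c\,k^{-\frac{\beta}{\beta+1}}, & t=m.
\end{array}
\]
Then $\overline w_t$ and $w_t$ have expected excess risk $\lesssim m^{-\frac{\beta}{\beta+1}}\log m$, with a constant depending also on $c$.
\end{corollary}

The exponent obtained in \cite{LCR} for non-smooth losses is $\beta/(2\beta+1)$. It comes from the next bound, which adds to Theorem \ref{thm:main} only when $A_t>m$. We include it because it takes two more lines.

\begin{thm}\label{thm:sqrt}
Under Assumptions \ref{as:basic} and \ref{as:approx}, the bounds \eqref{eq:avgLCR} and \eqref{eq:lastLCR} also hold with $\sqrt{A_t/m}$ in place of $A_t/m$. As in \cite{LCR}, the constant then depends also on $|V|_0$ and on an upper bound for $\eta_1$.
\end{thm}

\subsection{Discussion and Proof Sketch}

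Let $b$ be the largest sample error $\mE[\mcE(w_k)-\Ez(w_k)]$, and $v$ the largest variance $\mE\|w_k-\mE w_k\|^2$, over $k\in[t]$. The proof rests on the pair of inequalities
\[
b\le\lambda v+\frac{G^2}{\lambda m}\quad(\lambda>0),\qquad\qquad v\le 2A_t\,b+G^2Q_t .
\]
The first is a property of linear models and has nothing to do with SGM. For the second, note that, apart from the term $G^2\eta_k^2$, a step can push $w_k$ away from $\mE w_k$ only insofar as $w_k$ has the smaller empirical risk. By Jensen's inequality, this advantage is on average at most $b$. Taking $\lambda=1/(4A_t)$ and solving for $b$ gives $b\lesssim A_t/m+Q_t/A_t$. The term $Q_t/A_t$ does not appear in the stability estimate, but it is harmless, since the computational error already contains it.

For comparison, the shortest proof of the three theorems that we can assemble from the literature has three parts.
\begin{itemize}
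\item \emph{Stability, for smooth losses} \cite{HRS}. Co-coercivity of gradients makes the update non-expansive, a recursion compares two coupled runs on neighbouring samples, and an exchange argument turns this into a bound on the sample error. This part disappears, together with its hypotheses. In its place is one more use of the one-step inequality (Lemma \ref{lem:sample}).
\item \emph{Rademacher bounds, for non-smooth losses} \cite{LCR}. Here these become a single chain of inequalities (Lemma \ref{lem:offset}), which serves all three theorems. It needs only a second moment, so the iterates never have to be confined to a ball.
\item \emph{Passage to the last iterate.} This is usually done by an identity for moving averages \cite{SZ,LCR} or by an auxiliary sequence of points \cite{ZG,LZ,DCMM}. Here it is enough to note that a non-positive sum has a non-positive term (Lemma \ref{lem:last}).
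\end{itemize}

Several ingredients are borrowed. Lemma \ref{lem:step} is classical, see \cite{NJLS}, and is also the starting point of \cite{LCR}, from which the treatment of the approximation error and the norm estimate behind Theorem \ref{thm:sqrt} are taken. Lemma \ref{lem:offset} merges the usual symmetrization and contraction arguments \cite{LT,MZ}, with a quadratic penalty in the spirit of \cite{SSS,LRS}. Measuring complexity around the expected output is an idea of Liu, Lugosi, Neu and Tao \cite{LLNT}, who obtain the radius from stability. Comparing with an earlier iterate is the idea of \cite{SZ}, and estimates of the type in Lemma \ref{lem:last} are known \cite{ZG,LZ,DCMM}; we only shorten the derivation. To our knowledge, the new step is Lemma \ref{lem:sample}, where the variance is bounded by the sample error itself.

The closest argument is that of \cite{ALS}. For averaged batch gradient descent with a constant step-size, it gives a bound of the form \eqref{eq:avg} up to logarithmic factors. It shows that with high probability the iterates stay near those of gradient descent on $\mcE$, and then applies uniform convergence on a ball. The results of \cite{LHT} hold with high probability and allow unbounded subgradients, and ours do not imply them. Finally, stability retains two advantages: it applies to smooth convex losses that do not come from a linear model, and in the smooth case it gives \eqref{eq:avg} with the numerical constants $2$ and $1/2$ in place of $8$ and $1$.

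\appendix
\section*{Appendices: Proofs}

Assumption \ref{as:basic} is in force throughout. It makes $V(y,\cdot)$ Lipschitz with constant $a_0$, and gives $\|g_k\|\le G$ and $0\le\ell(w,z)\le|V|_0+G\|w\|$. Hence each iterate is bounded and all expectations below are finite. For deterministic $u$ we have $\mE\,\Ez(u)=\mcE(u)$. Fix $t\in\mN$ and set
\[
e_k=\mE\,\Ez(w_k),\qquad b=\max_{k\in[t]}\big\{\mE\,\mcE(w_k)-e_k\big\}.
\]
The term $k=1$ vanishes, so $b\ge0$.

\section{Basic Lemma}

\begin{lemma}\label{lem:step}
If $u\in\mcF$ is a bounded measurable function of $({\bf z},j_1,\dots,j_{k-1})$, then
\[
\mE\|w_{k+1}-u\|^2\le\mE\|w_k-u\|^2+2\eta_k\big(\mE\,\Ez(u)-e_k\big)+G^2\eta_k^2 .
\]
\end{lemma}

\begin{proof}
We have $\|w_{k+1}-u\|^2=\|w_k-u\|^2+2\eta_k\la g_k,u-w_k\ra+\eta_k^2\|g_k\|^2$. By convexity, $\la g_k,u-w_k\ra\le\ell(u,z_{j_k})-\ell(w_k,z_{j_k})$. Given $({\bf z},j_1,\dots,j_{k-1})$, this last difference has mean $\Ez(u)-\Ez(w_k)$.
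\end{proof}

\section{Sample Errors}

We first bound the sample error by a second moment.

\begin{lemma}\label{lem:offset}
Let $W$ be a bounded random element of $\mcF$, depending on $\bf z$ in any way. For every deterministic $u\in\mcF$ and $\lambda>0$,
\[
\mE[\mcE(W)-\Ez(W)]\le\lambda\,\mE\|W-u\|^2+\frac{G^2}{\lambda m}.
\]
\end{lemma}

\begin{proof}
Let $h:\mcF\to\mR$ be the sum of $-\lambda m\|\cdot-u\|^2$ and a fixed Lipschitz function. The suprema below are then bounded, and they are measurable because $\mcF$ is separable. For $z=(x,y)\sim\rho$ and an independent uniform sign $\sigma$,
\begin{align*}
\mE\sup_w\{h(w)+\mcE(w)-\ell(w,z)\}
&\le\tfrac12\sup_w\{h(w)+2\mcE(w)\}+\tfrac12\mE\sup_{w'}\{h(w')-2\ell(w',z)\}\\
&\le\tfrac12\mE\sup_{w,w'}\{h(w)+h(w')+2\ell(w,z)-2\ell(w',z)\}\\
&\le\tfrac12\mE\sup_{w,w'}\{h(w)+h(w')+2a_0\la w-w',\Phi(x)\ra\}\\
&=\mE\sup_w\{h(w)+2a_0\sigma\la w-u,\Phi(x)\ra\}.
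\end{align*}
The second line uses $\sup\mE\le\mE\sup$. The third uses $\ell(w,z)-\ell(w',z)\le a_0|\la w-w',\Phi(x)\ra|$; the absolute value can be dropped because $w$ and $w'$ can be swapped. The fourth uses $w-w'=(w-u)-(w'-u)$.

Take independent signs $\sigma_1,\dots,\sigma_m$. For $i=1,\dots,m$ in turn, condition on all variables except $(z_i,\sigma_i)$ and use the inequality above to replace $\mcE(w)-\ell(w,z_i)$ by $2a_0\sigma_i\la w-u,\Phi(x_i)\ra$, with $h$ collecting the other terms. Writing $S=\sum_i\sigma_i\Phi(x_i)$, we get
\begin{align*}
\mE\sup_w\Big\{\sum_{i=1}^m\big(\mcE(w)-\ell(w,z_i)\big)-\lambda m\|w-u\|^2\Big\}
&\le\mE\sup_w\big\{2a_0\la w-u,S\ra-\lambda m\|w-u\|^2\big\}\\
&=\frac{a_0^2\,\mE\|S\|^2}{\lambda m}\le\frac{G^2}{\lambda},
\end{align*}
since $\mE\|S\|^2=\sum_i\mE\|\Phi(x_i)\|^2\le m\kappa^2$. Put $w=W$ on the left and divide by $m$.
\end{proof}

The main step is to bound the variance by the sample error in return.

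\begin{lemma}\label{lem:sample}
We have $\displaystyle b\le 8G^2\frac{A_t}{m}+\frac{G^2Q_t}{2A_t}$.
\end{lemma}

\begin{proof}
Let $k\in[t]$ and $v_k=\mE\|w_k-\mE w_k\|^2$. By Jensen's inequality, $\mcE(\mE w_k)-e_k\le\mE\,\mcE(w_k)-e_k\le b$. Since the mean minimizes the mean squared distance, Lemma \ref{lem:step} with $u=\mE w_k$ gives
\[
v_{k+1}\le\mE\|w_{k+1}-\mE w_k\|^2\le v_k+2\eta_kb+G^2\eta_k^2 .
\]
As $v_1=0$ and $b\ge0$, we get $v_k\le2A_tb+G^2Q_t$ for all $k\in[t]$. Apply Lemma \ref{lem:offset} with $W=w_k$, $u=\mE w_k$ and $\lambda=1/(4A_t)$, and maximize over $k\in[t]$:
\[
b\le\frac b2+\frac{G^2Q_t}{4A_t}+\frac{4G^2A_t}{m}.\qedhere
\]
\end{proof}

\section{Excess Errors for Weighted Averages}

For deterministic $u$, summing Lemma \ref{lem:step} over $k\in[t]$ gives $2\sum_{k=1}^t\eta_k(e_k-\mcE(u))\le\|u\|^2+G^2Q_t$. Dividing by $2A_t$ and optimizing over $u$, we obtain
\begin{equation}\label{eq:emp}
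\frac1{A_t}\sum_{k=1}^t\eta_ke_k\le\mcE^*+\frac{G^2Q_t}{2A_t}+\mcD\Big(\frac1{A_t}\Big).
\end{equation}
Since $\mcE$ is convex and $\mE\,\mcE(w_k)\le e_k+b$, it follows that
\begin{equation}\label{eq:avgb}
\mE\,\mcE(\overline w_t)-\mcE^*\le b+\frac{G^2Q_t}{2A_t}+\mcD\Big(\frac1{A_t}\Big).
\end{equation}
Together with Lemma \ref{lem:sample}, this proves \eqref{eq:avg}.

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
For every $u$ we have $\limsup_{\lambda\downarrow0}\mcD(\lambda)\le\mcE(u)-\mcE^*$, so $\mcD(\lambda)\to0$ as $\lambda\downarrow0$. Hence all three terms in \eqref{eq:avg} tend to zero.
\end{proof}

\section{From Weighted Averages to the Last Iterate}

In expected empirical risk, the last iterate is almost as good as the best one.

\begin{lemma}\label{lem:last}
We have $\displaystyle e_t\le\min_{s\in[t]}e_s+G^2\sum_{k=1}^{t-1}\frac{\eta_k^2}{A_t-A_k}$.
\end{lemma}

\begin{proof}
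For $k\in[t]$ let $p_k=G^2\sum_{i=1}^{k-1}\eta_i^2/(A_t-A_i)$. Given $s<t$, sum Lemma \ref{lem:step} with $u=w_s$ over $k=s,\dots,t$:
\[
\sum_{k=s+1}^t\eta_k(e_k-e_s)\le\frac{G^2}2\sum_{k=s}^t\eta_k^2\le G^2\sum_{i=s}^{t-1}\eta_i^2=\sum_{k=s+1}^t\eta_k(p_k-p_s).
\]
The second inequality uses $\eta_t\le\eta_{t-1}$, and the equality uses $\sum_{k=i+1}^t\eta_k=A_t-A_i$. So for every $s<t$ there is $k$ with $s<k\le t$ and $e_k-p_k\le e_s-p_s$. The minimum of $e_k-p_k$ over $[t]$ is therefore attained at $k=t$. Thus $e_t\le e_s+p_t-p_s\le e_s+p_t$ for all $s\in[t]$.
\end{proof}

Now $\mE\,\mcE(w_t)\le e_t+b$, and $\min_{s\in[t]}e_s$ is at most the average in \eqref{eq:emp}. Hence
\begin{equation}\label{eq:lastb}
\mE\,\mcE(w_t)-\mcE^*\le b+\frac{G^2Q_t}{2A_t}+\mcD\Big(\frac1{A_t}\Big)+G^2\sum_{k=1}^{t-1}\frac{\eta_k^2}{A_t-A_k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have already proved \eqref{eq:avg}, which gives \eqref{eq:avgLCR} under Assumption \ref{as:approx}. Inserting Lemma \ref{lem:sample} in \eqref{eq:lastb} gives \eqref{eq:last}. To deduce \eqref{eq:lastLCR}, note that $A_t-A_k\ge(t-k)\eta_t$ and $A_t\ge t\eta_t$, so that
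\begin{equation}\label{eq:convert}
\frac{Q_t}{A_t}-\eta_t\le\sum_{k=1}^{t-1}\frac{\eta_k^2}{A_t-A_k}\le\sum_{k=1}^{t-1}\frac{\eta_k^2}{\eta_t(t-k)},
\qquad A_t^{-\beta}\le\frac{A_t^{1-\beta}}{t\eta_t}.
\end{equation}
For $t\ge2$, the sum multiplying $A_t/m$ in \eqref{eq:lastLCR} is at least $\eta_{t-1}/\eta_t\ge1$. For $t=1$, we have $A_t/m\le\eta_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Since $e_k\ge0$, Lemma \ref{lem:step} with $u=0$ gives $\mE\|w_k\|^2\le(2|V|_0+G^2\eta_1)A_t$ for $k\in[t]$. Lemma \ref{lem:offset} with $u=0$ and $\lambda=(mA_t)^{-1/2}$ then gives $b\le(2|V|_0+G^2\eta_1+G^2)\sqrt{A_t/m}$. Insert this in \eqref{eq:avgb} and \eqref{eq:lastb} and conclude as above, using $b=0$ when $t=1$.
\end{proof}

\section{Explicit Convergence Rates}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
In each case $\eta_k=\eta_1k^{-\theta}$ with $0\le\theta\le1/2$. Thus $t\eta_t\le A_t\le2t\eta_t$, and $\eta_k^2\le t\eta_t^2/k$ for $k\le t$. The latter gives
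\[
\sum_{k=1}^{t-1}\frac{\eta_k^2}{\eta_t(t-k)}\le\eta_t\sum_{k=1}^{t-1}\Big(\frac1k+\frac1{t-k}\Big)\le2\eta_t(1+\log t).
\]
By \eqref{eq:avg}, \eqref{eq:last} and \eqref{eq:convert}, both expected excess risks are
\[
\lesssim\frac{t\eta_t}{m}+\eta_t(1+\log t)+(t\eta_t)^{-\beta}.
\]
All four choices satisfy $m\le t\le m^2$ and $c\,m^{1/(\beta+1)}\le t\eta_t\le2c\,m^{1/(\beta+1)}$. In particular $\eta_t\le t\eta_t/m\le2c\,m^{-\beta/(\beta+1)}$, and the stated rate follows.
\end{proof}

\end{document}
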